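# An Inertia Criterion for Strong Closed-Loop Solvability of Linear Quadratic Mean-Field Type Stackelberg Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a finite-horizon linear quadratic Stackelberg game of mean-field type, with deterministic coefficient matrices and both controls in the diffusion. The follower's Riccati equations are assumed to have a solution with uniformly positive effective control weight. No definiteness, invertibility or uniform convexity is assumed for the leader, whose strategies are affine feedbacks of the state and a finite-dimensional memory. A strategy is called strongly optimal if it is optimal for every initial pair and every initial value of the multiplier attached to the follower's backward equation. We prove that such a strategy exists if and only if two coupled generalized Riccati equations have a regular solution and a linear backward equation satisfies a range and integrability condition. Regularity includes a bound on the number of negative eigenvalues of an explicit matrix. These conditions are therefore sufficient for closed-loop solvability in the usual sense, where the multiplier starts at zero; Li and Shi had left sufficiency open. They are also necessary in the usual sense on terminal intervals where an excitation condition holds, and that condition cannot be dropped. Optimal strategies without memory are characterized separately, with no excitation condition.

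**Keywords:** Stackelberg game; mean-field forward-backward stochastic differential equation; generalized Riccati equation; inertia; closed-loop solvability

## 1 Introduction

In a Stackelberg game the leader commits to a control, and the follower responds optimally. The leader thus solves a control problem constrained by the follower's optimality conditions. Dynamic linear quadratic (LQ) games of this kind go back to Simaan and Cruz [13] and, with noise, to Bagchi and Başar [2]. Yong [20] allowed the controls to enter the diffusion. He wrote the leader's problem as the control of a forward-backward stochastic differential equation (FBSDE), and obtained a feedback of a doubled state whenever a certain Riccati equation is solvable.

Lin et al. [10] extended this approach to mean-field systems. More recently, Yang et al. [19] treated mean-field games with random coefficients and positive weights through FBSDEs. Chen and Shi [4] treated graphon games with indefinite control weights, assuming Riccati solvability. Lü et al. [11] studied a different, time-consistent notion of equilibrium.

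For one player and a forward state, closed-loop solvability is equivalent to the existence of a regular solution of a generalized Riccati equation. This is due to Sun and Yong [17], following Ait Rami et al. [1], and to Li et al. [6] in the mean-field case. See Zhang et al. [21] for degenerate forward problems with random coefficients. When the state has a backward component, the results we know need nondegeneracy. Lim and Zhou [9] use definite weights. Sun et al. [16] use uniform convexity, and [15] uses uniform convexity–concavity for zero-sum Stackelberg games. Hu et al. [5] complete squares for FBSDEs with an indefinite control weight, but keep nonnegative state weights and several invertibility assumptions.

The closest work is that of Li and Shi [8], which extends [7] to mean-field games. Their Theorem 4.2 assumes that the leader's Riccati equations are solvable, with two invertible matrices, and that an optimal closed-loop strategy exists. It then gives the form of that strategy. They leave sufficiency open, because the usual completion of squares fails for the leader's FBSDE.

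We keep their model, with a uniformly nondegenerate follower. Our contributions are as follows.

(i) Theorem 4.1 gives necessary and sufficient conditions for the existence of a strongly optimal strategy (Definition 4.1), with no nondegeneracy assumption on the leader. It also gives the value and all optimal controls. A memory of the same dimension $n$ as the state suffices.

(ii) Sufficiency rests on an exact completion of squares. We choose the drift and diffusion of the multiplier in response to the control being tested. An inertia condition, which replaces $R+D^\top PD\ge0$, provides a choice with a bounded gain. In particular, the existence hypothesis in [8, Theorem 4.2] is superfluous when the inverses used there are bounded (Corollary 4.1).

(iii) For optimality in the usual sense, Theorem 4.2 proves Riccati solvability, rather than assuming it, under an excitation condition.

(iv) Theorem 4.3 characterizes the existence of optimal strategies without memory. Under two rank conditions, their outcomes must be critical points of the leader's cost with respect to both controls (Corollary 4.2).

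The decoupling $Y=PX+\phi$ below is Yong's [20]. Treating a multiplier as a state with arbitrary initial value is familiar from recursive contracts [12]. Inertia tests for constrained quadratic forms are classical in finite dimensions [3].

Section 2 formulates the game, and Section 3 recalls the follower's response. Section 4 contains the results on the leader and an example. Section 5 concludes.

## 2 Problem formulation and preliminaries

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $(\mathcal F_s)$, and let $T>0$. We write $L^p$ for deterministic functions of time. We write $\mathbb L^1$, $\mathbb L^2$, $\mathbb S^2$ for progressively measurable processes with, respectively,
$$\mathbb E\Big(\int|a|\,ds\Big)^2<\infty,\qquad \mathbb E\int|a|^2ds<\infty,\qquad a\text{ continuous and }\mathbb E\sup|a|^2<\infty .$$
For random vectors, $\langle a,b\rangle=\mathbb E(a^\top b)$ and $\|a\|^2=\langle a,a\rangle$. The pseudo-inverse of $U$ is $U^\dagger$. The number of negative eigenvalues of a symmetric $U$, with multiplicity, is $\nu_-(U)$. AC means absolutely continuous.

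A *pair* $U=(\tilde U,\check U)$ of deterministic matrices of equal size acts on random vectors by
$$Ua=\tilde U(a-\mathbb Ea)+\check U\,\mathbb Ea .$$
All matrix operations and relations on pairs are componentwise, and a single matrix $U$ is identified with $(U,U)$. Put $U^\circ=\tilde U$ and $U[a]=\langle Ua,a\rangle$. For $t>0$ let $\epsilon_t=\operatorname{sgn}W(t)$. For a constant vector $a$, we have $Ua=\check Ua$ and $U(\epsilon_ta)=\epsilon_t\tilde Ua$. Hence relations between pairs can be tested on $L^2_{\mathcal F_t}$.

If $dX=b\,ds+\Lambda\,dW$ and $P$ is an AC pair, symmetric in the second formula, then
$$d(PX)=(\dot PX+Pb)ds+P^\circ\Lambda\,dW,\qquad \tfrac{d}{ds}P[X]=\dot P[X]+2\langle PX,b\rangle+P^\circ[\Lambda].\tag{2.1}$$

For an initial pair $(t,\xi)$ with $\xi\in L^2_{\mathcal F_t}(\mathbb R^n)$, and controls $u_i\in\mathbb L^2(\mathbb R^{m_i})$, the state satisfies
$$dx=(Ax+B_1u_1+B_2u_2+b)ds+(Cx+D_1u_1+D_2u_2+\sigma)dW,\qquad x(t)=\xi .\tag{2.2}$$
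Player 1 is the follower and Player 2 the leader. Player $i$ minimizes
$$J_i=G^i[x(T)]+2\langle g^i,x(T)\rangle+\int_t^T\Big\{\mathbf Q^i[(x,u_1,u_2)]+2\big\langle(q^i,\rho^i_1,\rho^i_2),(x,u_1,u_2)\big\rangle\Big\}ds,\tag{2.3}$$
$$\mathbf Q^i=\begin{pmatrix}Q^i&S_1^{i\top}&S_2^{i\top}\\S^i_1&R^i_{11}&R^i_{21}\\S^i_2&R^i_{12}&R^i_{22}\end{pmatrix}.$$
All coefficient matrices are pairs. This is the model of [8]: the term $Ax+\hat A\mathbb Ex$ there is the pair $(A,A+\hat A)$ here, and $g^i+\hat g^i$ is our $g^i$. As in [8], we assume:

**(H1)** $A\in L^1$; $B_i,C\in L^2$; $D_i\in L^\infty$; $b\in\mathbb L^1$; $\sigma\in\mathbb L^2$.

**(H2)** $\mathbf Q^i,G^i$ are symmetric; $Q^i\in L^1$; $S^i_j\in L^2$; $R^i_{jl}\in L^\infty$; $q^i\in\mathbb L^1$; $\rho^i_j\in\mathbb L^2$; $g^i\in L^2_{\mathcal F_T}$.

The *homogeneous* game is obtained by setting $b,\sigma,g^i,q^i,\rho^i_j$ to zero.

We use the following standard facts (see [14, 17]). Let $\mathbf A\in L^1$ and $\mathbf C\in L^2$ be pairs, and let $a\in\mathbb L^1$, $c\in\mathbb L^2$. The equations
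$$dX=(\mathbf AX+a)ds+(\mathbf CX+c)dW,\qquad -dY=(\mathbf AY+\mathbf CZ+a)ds-Z\,dW,$$
with square-integrable initial or terminal value, have unique solutions $X\in\mathbb S^2$ and $(Y,Z)\in\mathbb S^2\times\mathbb L^2$. Their norms are bounded by a constant, independent of the initial time, times the norms of the data.

**Lemma 2.1.** *Let $\mathbf A\in L^1$, $\mathbf C\in L^2$, and consider*
$$d\mathbf z=\mathbf A\mathbf z\,ds+\mathbf C\mathbf z\,dW.\tag{2.4}$$

*(i) For a pair $U\in L^2$, let $\Psi$ solve*
$$\dot\Psi+\Psi\mathbf A+\mathbf A^\top\Psi+\mathbf C^\top\Psi^\circ\mathbf C+U^\top U=0,\qquad\Psi(T)=0.\tag{2.5}$$
*Then $\Psi\ge0$. A solution of (2.4) has $U\mathbf z=0$ a.e. on $[t,T]$ if and only if $\Psi(t)\mathbf z(t)=0$.*

*(ii) Let $E$ be a continuous pair and $U$ a measurable pair on an interval $\mathcal I$. Suppose that, for all $t\in\mathcal I$ and $\theta\in L^2_{\mathcal F_t}$, the solution with $\mathbf z(t)=E(t)\theta$ has $U\mathbf z=0$ a.e. on $\mathcal I\cap[t,T]$. Then $UE=0$ a.e.*

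*Proof.* By (2.1), $\Psi(t)[\mathbf z(t)]=\int_t^T\|U\mathbf z\|^2ds$. This gives (i).

For (ii), take rational $t>0$, and $\theta=e_j$ or $\epsilon_te_j$, where the $e_j$ are coordinate vectors. For $s$ outside a single null set, $U(s)\mathbf z(s)=0$ for all these solutions with $t<s$. As $t\uparrow s$, we have $\|\mathbf z(s)-E(s)\theta\|\to0$. So both components of $U(s)E(s)$ annihilate every $e_j$. ∎

## 3 Optimization problem of the follower

Put
$$\Sigma_1=R^1_{11}+D_1^\top P_1^\circ D_1,\qquad\Theta_1=-\Sigma_1^{-1}(B_1^\top P_1+D_1^\top P_1^\circ C+S^1_1).$$
In addition to (H1) and (H2), we assume throughout:

**(H3)** The equation
$$\dot P_1+P_1A+A^\top P_1+C^\top P_1^\circ C+Q^1-\Theta_1^\top\Sigma_1\Theta_1=0,\qquad P_1(T)=G^1,\tag{3.1}$$
has a symmetric AC solution with $\Sigma_1\ge\delta I$ for some $\delta>0$.

The treatment of the leader in [8] likewise assumes that $\Sigma_1$ is invertible. Write $u=u_2$, and set
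$$A_1=A+B_1\Theta_1,\qquad C_1=C+D_1\Theta_1,\qquad L=R^1_{21}+D_1^\top P_1^\circ D_2,$$
$$N=P_1B_2+C^\top P_1^\circ D_2+S_2^{1\top}+\Theta_1^\top L,\qquad f=P_1b+C_1^\top P_1^\circ\sigma+\Theta_1^\top\rho^1_1+q^1 .$$
By [8, Theorem 3.1] and its proof (see also [6]), for every $(t,\xi)$ and $u$ the follower has the unique optimal control
$$\bar u_1(y)=\Theta_1x-\Sigma_1^{-1}\big(B_1^\top\eta+D_1^\top\zeta+Lu+D_1^\top P_1^\circ\sigma+\rho^1_1\big).\tag{3.2}$$
Here $y=(x,\eta,\zeta,u)$ solves
$$dx=\mathfrak b(y)ds+\mathfrak s(y)dW,\quad -d\eta=\mathfrak f(y)ds-\zeta\,dW,\quad x(t)=\xi,\quad\eta(T)=g^1,\tag{3.3}$$
with
$$\begin{aligned}\mathfrak b(y)&=A_1x+M\eta+F\zeta+Bu+b_0,\\ \mathfrak s(y)&=C_1x+F^\top\eta+K\zeta+Du+\sigma_0,\\ \mathfrak f(y)&=A_1^\top\eta+C_1^\top\zeta+Nu+f .\end{aligned}$$
The first two expressions come from inserting (3.2) into (2.2). Thus $M\in L^1$; $F,B,N\in L^2$; $K,D\in L^\infty$; $b_0,f\in\mathbb L^1$; and $\sigma_0\in\mathbb L^2$.

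Let $\ell(y)$ be the integrand of $J_2$ at $(x,\bar u_1(y),u)$. For $\lambda\in L^2_{\mathcal F_t}(\mathbb R^n)$ define
$$J(t,\xi,\lambda;u)=G^2[x(T)]+2\langle g^2,x(T)\rangle+\int_t^T\ell(y)\,ds+2\langle\lambda,\eta(t)\rangle.\tag{3.4}$$
The leader's problem is to minimize $J(t,\xi,0;\cdot)$. A minimizer, together with (3.2), is a Stackelberg equilibrium. We write $J^0(t;u)$ for $J(t,0,0;u)$ in the homogeneous game.

## 4 Optimization problem of the leader

Put $X=(x,p)$, $Y=(q,\eta)$, $Z=(k,\zeta)$, and
$$H(X,Y,Z,u)=\ell(y)+2\langle q,\mathfrak b(y)\rangle+2\langle k,\mathfrak s(y)\rangle+2\langle p,\mathfrak f(y)\rangle .$$
A subscript on $H$ denotes one half of the corresponding gradient. The following formulas define the coefficients of the augmented system:
$$\begin{aligned}H_X&=\mathcal HX+\mathcal A^\top Y+\mathcal C^\top Z+\mathcal Nu+\mathbf f,& H_Y&=\mathcal AX+\mathcal MY+\mathcal FZ+\mathcal Bu+\mathbf b,\\ H_Z&=\mathcal CX+\mathcal F^\top Y+\mathcal KZ+\mathcal Du+\boldsymbol\sigma,& H_u&=\mathcal N^\top X+\mathcal B^\top Y+\mathcal D^\top Z+Ru+\rho .\end{aligned}\tag{4.1}$$
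The components of these pairs are the matrices marked by tildes and checks in [8]. We have $\mathcal H,\mathcal A,\mathcal M\in L^1$; $\mathcal C,\mathcal F,\mathcal N,\mathcal B\in L^2$; $\mathcal K,\mathcal D,R\in L^\infty$; $\mathbf f,\mathbf b\in\mathbb L^1$; and $\boldsymbol\sigma,\rho\in\mathbb L^2$. Note that $H_X$ does not involve $p$.

With $\mathcal G=\operatorname{diag}(G^2,0)$ and $\mathbf g=(g^2,g^1)$, consider
$$dX=H_Yds+H_ZdW,\quad dY=-H_Xds+Z\,dW,\quad X(t)=(\xi,\lambda),\quad Y(T)=\mathcal GX(T)+\mathbf g .\tag{4.2}$$
This system contains (3.3). For each $u$ it has a unique solution, found in the order $(\eta,\zeta)$, $x$, $(q,k)$, $p$. The *optimality system* is (4.2) together with $H_u=0$. For $\lambda=0$, the next lemma is [8, Theorem 4.1].

**Lemma 4.1.** *A control minimizes $J(t,\xi,\lambda;\cdot)$ if and only if it satisfies the optimality system and $J^0(t;\cdot)\ge0$.*

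*Proof.* Let $(x',\eta',\zeta',u')$ solve the homogeneous version of (3.3) with $x'(t)=0$. Itô's formula for $\langle q,x'\rangle-\langle p,\eta'\rangle$ gives
$$J(t,\xi,\lambda;u+u')=J(t,\xi,\lambda;u)+2\int_t^T\langle H_u,u'\rangle ds+J^0(t;u').$$
The claim follows. ∎

From now on, fix $t_0\in[0,T)$.

**Definition 4.1.** A *closed-loop strategy of order $d\ge n$* on $[t_0,T]$ is a system
$$d\chi=(\mathbb A\chi+a^0)ds+(\mathbb C\chi+c^0)dW,\qquad u=\Theta\chi+u^0,\tag{4.3}$$
with $\chi\in\mathbb R^d$, pairs $\mathbb A\in L^1$ and $\mathbb C,\Theta\in L^2$, and processes $a^0\in\mathbb L^1$ and $c^0,u^0\in\mathbb L^2$.

* It is *optimal* if, for all $t\in[t_0,T)$ and $\xi$, the initial value $\chi(t)=(\xi,0)$ yields a minimizer $u$ of $J(t,\xi,0;\cdot)$, and the first $n$ components of $\chi$ equal the state $x$ generated by $u$.
* It is *strongly optimal* if $d\ge2n$ and the same holds for $\chi(t)=(\xi,\lambda,0)$ and $J(t,\xi,\lambda;\cdot)$, for all $t,\xi,\lambda$.

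A strongly optimal strategy is optimal. The last $d-n$ components of $\chi$ are the memory. Order $n$ is pure state feedback. The non-anticipating strategies of [8, Definition 4.2] have $d=2n$ and $\chi=(x,p)$. For them, strong optimality asks that one law work for every initial value of the variable being fed back.

For a symmetric AC pair $P$ of size $2n$, define
$$\mathscr R=\begin{pmatrix}P^\circ&-I&0\\-I&\mathcal K&\mathcal D\\0&\mathcal D^\top&R\end{pmatrix},\quad\mathscr S=\begin{pmatrix}0\\\mathcal C+\mathcal F^\top P\\\mathcal N^\top+\mathcal B^\top P\end{pmatrix},\quad\mathscr Q=P\mathcal A+\mathcal A^\top P+P\mathcal MP+\mathcal H.\tag{4.4}$$
The leader's generalized Riccati equation is
$$\dot P+\mathscr Q-\mathscr S^\top\mathscr R^\dagger\mathscr S=0,\qquad P(T)=\mathcal G.\tag{4.5}$$
It consists of an equation for $\tilde P$ and an equation for $\check P$ that involves $\tilde P$.

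**Definition 4.2.** A solution of (4.5) on $[t_0,T]$ is *regular* if:

* **(R1)** $\operatorname{ran}\mathscr S\subseteq\operatorname{ran}\mathscr R$ a.e.;
* **(R2)** $\Xi:=-\mathscr R^\dagger\mathscr S\in L^2$;
* **(R3)** $\nu_-(\mathscr R)\le2n$ a.e., for both components.

Under (R2), the following linear mean-field backward equation has a unique solution $(\phi,\psi)$:
$$\begin{gathered}-d\phi=(\mathsf a+\Xi^\top r)ds-\psi\,dW,\qquad\phi(T)=\mathbf g,\\ \mathsf a=(\mathcal A^\top+P\mathcal M)\phi+P\mathbf b+\mathbf f,\qquad r=\big(\psi,\ \mathcal F^\top\phi+\boldsymbol\sigma,\ \mathcal B^\top\phi+\rho\big).\end{gathered}\tag{4.6}$$
The last condition we need is

* **(R4)** $\mathscr R\mathscr R^\dagger r=r$ a.e., a.s., and $\mathscr R^\dagger r\in\mathbb L^2$.

In the homogeneous game $(\phi,\psi)=0$, and (R4) holds automatically.

**Lemma 4.2.** *Let $P$ solve (4.5) with (R1) and (R2). Then $(X,Y,Z,u)$ solves the optimality system, with $\Lambda=H_Z$, if and only if $Y=PX+\phi$ and $v=(\Lambda,Z,u)\in\mathbb L^2$ satisfies*
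$$dX=H_Y(X,PX+\phi,Z,u)ds+\Lambda\,dW,\quad X(t)=(\xi,\lambda),\quad\mathscr Rv+\mathscr SX+r=0.\tag{4.7}$$
*In particular, if the optimality system has a solution for $t=t_0$, then (R4) holds.*

*Proof.* Let $dX=H_Yds+\Lambda dW$. Write $Y=PX+\phi'$, where $\phi'$ has diffusion coefficient $\psi'$, and form $\mathsf a',r'$ from $(\phi',\psi')$. The three rows of $\mathscr Rv+\mathscr SX+r'$ are
$$P^\circ\Lambda+\psi'-Z,\qquad H_Z-\Lambda,\qquad H_u .$$
They vanish exactly when $Y$ and $X$ have the diffusion coefficients required in (4.2) and $H_u=0$.

Suppose they vanish. Since $\mathscr S=-\mathscr R\Xi$, we get $r'=-\mathscr R(v-\Xi X)$. By (4.5),
$$H_X+\dot PX+PH_Y=(\dot P+\mathscr Q)X+\mathscr S^\top v+\mathsf a'=\mathscr S^\top(v-\Xi X)+\mathsf a'=\Xi^\top r'+\mathsf a' .$$
So $Y$ satisfies its equation in (4.2) if and only if $(\phi',\psi')$ solves (4.6), that is, equals $(\phi,\psi)$. Finally, $r=-\mathscr R(v-\Xi X)$ implies (R4). ∎

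It is convenient to eliminate two of the variables of $\mathscr R$. Write $w=(\zeta,u)$, and let $\ell_2$ be the $(\zeta,u)$ block of the quadratic part of $\ell$. Then
$$\mathscr R[\Lambda,Z,u]=P^\circ[\Lambda]-2\langle\Lambda,Z\rangle+2\langle k,K\zeta+Du\rangle+\ell_2[w].$$
Define a bounded symmetric pair $\kappa$ of size $2n+m_2$ by
$$\kappa[\pi,w]=P^\circ[(K\zeta+Du,\pi)]-2\langle\pi,\zeta\rangle+\ell_2[w].\tag{4.8}$$
Denote the $n\times n$ blocks of $P^\circ$ by $P_{ij}$. For $\Lambda=(K\zeta+Du+j,\pi)$ we find
$$\mathscr R[\Lambda,Z,u]=\kappa[\pi,w]-2\big\langle j,\ k-\tfrac12P_{11}j-P_{11}(K\zeta+Du)-P_{12}\pi\big\rangle.\tag{4.9}$$
By Sylvester's law of inertia, $\nu_-(\mathscr R)=n+\nu_-(\kappa)$. So (R3) says that $\nu_-(\kappa)\le n$.

Under (R1), (R2) and (R4), put
$$\bar v=\big((\bar{\mathfrak s},\bar\pi),(\bar k,\bar\zeta),\bar u\big):=\Xi X-\mathscr R^\dagger r,\qquad\bar w=(\bar\zeta,\bar u),$$
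and
$$V(t,\xi,\lambda)=P(t)[(\xi,\lambda)]+2\langle\phi(t),(\xi,\lambda)\rangle+\int_t^T\Big\{\mathcal M[\phi]+2\langle\mathbf b,\phi\rangle+\ell(0)-\mathscr R^\dagger[r]\Big\}ds.\tag{4.10}$$
In the next lemma, $p$ is an arbitrary Itô process. It need not be the adjoint process.

**Lemma 4.3.** *Let $P$ solve (4.5) with (R1), (R2) and (R4), and let $y$ solve (3.3). Let $dp=\alpha\,ds+\pi\,dW$ and $p(t)=\lambda$, with any $\alpha\in\mathbb L^1$ and $\pi\in\mathbb L^2$. Set $X=(x,p)$ and $(q,\hat\eta)=PX+\phi$. Then*
$$J(t,\xi,\lambda;u)=V(t,\xi,\lambda)+\int_t^T\Big\{\kappa[\pi-\bar\pi,w-\bar w]+2\langle\eta-\hat\eta,\beta-\alpha\rangle\Big\}ds.\tag{4.11}$$
*Here $\beta=H_\eta(X,(q,\eta^*),(k^*,\zeta),u)$, where $\eta^*=(\eta+\hat\eta)/2$ and $k^*$ is the first block of $P^\circ(\mathfrak s(x,\eta^*,\zeta,u),\pi)+\psi$.*

*Proof.* Let $\Phi=P[X]+2\langle\phi,X\rangle-2\langle p,\eta\rangle$. Then $\Phi(T)$ is the terminal cost, so
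$$J=P(t)[X(t)]+2\langle\phi(t),X(t)\rangle+\int_t^T(\ell+\dot\Phi)\,ds .$$
For a random vector $\eta'$, write $y'=(x,\eta',\zeta,u)$ and $\Lambda'=(\mathfrak s(y'),\pi)$, and put
$$h(\eta')=\ell(y')+2\langle q,\mathfrak b(y')\rangle+2\langle p,\mathfrak f(y')\rangle+P^\circ[\Lambda']+2\langle\psi,\Lambda'\rangle-2\langle\pi,\zeta\rangle .$$
Itô's formula gives
$$\ell+\dot\Phi=\dot P[X]-2\langle\mathsf a+\Xi^\top r,X\rangle-2\langle\eta-\hat\eta,\alpha\rangle+h(\eta).$$
The functional $h$ is quadratic, and its half gradient at $\eta^*$ is $\beta$. Hence $h(\eta)=h(\hat\eta)+2\langle\eta-\hat\eta,\beta\rangle$.

Now take $\Lambda=(\mathfrak s(x,\hat\eta,\zeta,u),\pi)$, $Z=(\bar k,\zeta)$ and $v=(\Lambda,Z,u)$. Then
$$\begin{aligned}h(\hat\eta)&=H(X,PX+\phi,Z,u)+P^\circ[\Lambda]+2\langle\psi-Z,\Lambda\rangle\\&=\mathscr Q[X]+2\langle\mathsf a,X\rangle+\mathcal M[\phi]+2\langle\mathbf b,\phi\rangle+\ell(0)+2\langle\mathscr SX+r,v\rangle+\mathscr R[v].\end{aligned}$$
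By (R1) and (R4), the last two terms equal
$$\mathscr R[v-\bar v]-(\mathscr S^\top\mathscr R^\dagger\mathscr S)[X]+2\langle\Xi^\top r,X\rangle-\mathscr R^\dagger[r].$$
One row of $\mathscr R\bar v+\mathscr SX+r=0$ reads $\bar{\mathfrak s}=\mathfrak s(x,\hat\eta,\bar\zeta,\bar u)$. So (4.9) applies to $v-\bar v$ with $j=0$, and $\mathscr R[v-\bar v]=\kappa[\pi-\bar\pi,w-\bar w]$. Collecting terms and using (4.5) gives (4.11). ∎

The form $\kappa$ is indefinite. The next lemma shows that $\pi$ can nevertheless be chosen to make the remainder in (4.11) nonnegative.

**Lemma 4.4.** *Let $P$ be a regular solution of (4.5). There is a bounded measurable pair $\Delta$ on $[t_0,T]$ such that*
$$\kappa[\Delta w,w]\ge0\quad\text{for all }w,\text{ a.e.}\tag{4.12}$$
*If (R4) holds, then $J(t,\xi,\lambda;u)\ge V(t,\xi,\lambda)$ for all $t\ge t_0$ and all $\xi,\lambda,u$. In particular, $J^0(t;\cdot)\ge0$.*

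*Proof. Step 1: (4.12) on $[t,T]$ and (R4) imply $J\ge V$ at time $t$.* Given $u$, choose
$$\pi=\bar\pi+\Delta(w-\bar w),\qquad\alpha=\beta .$$
This is a linear mean-field equation for $p$. Its drift coefficient is in $L^1$, its diffusion coefficient is in $L^2$, and its free terms are in $\mathbb L^1$ and $\mathbb L^2$. It therefore has a solution with $p(t)=\lambda$, and (4.11) gives $J\ge V$.

*Step 2: if $P^\circ(\tau)\le\operatorname{diag}(cI,0)$ for some $c$, then $\Delta$ exists near $\tau$.* The hypothesis gives $P_{22}(\tau)\le0$ and $\ker P_{22}(\tau)\subseteq\ker P_{12}(\tau)$. Hence $P_{12}(\tau)=U_0P_{22}(\tau)$ for some matrix $U_0$.

Fix one component of $\kappa$. For a deterministic vector $\pi$,
$$\kappa\begin{pmatrix}\pi\\0\end{pmatrix}=\big(P_{22}\pi,\ K^\top P_{12}\pi-\pi,\ D^\top P_{12}\pi\big),$$
and
$$|\pi|\le|K^\top P_{12}\pi-\pi|+|K|\,|U_0|\,|P_{22}\pi|+|K|\,|P_{12}-U_0P_{22}|\,|\pi| .$$
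Near $\tau$ the last term is at most $|\pi|/2$. So $|\pi|\le c_1|\kappa(\pi,0)|$ there, for a constant $c_1$.

Let $c_2$ bound the operator norm of $\kappa$, and put $\varepsilon(s)=|P_{22}(s)-P_{22}(\tau)|$. Let $\mathcal E(s)$ be the span of the eigenvectors of $\kappa(s)$ with nonnegative eigenvalues. By (R3), $\dim\mathcal E(s)\ge n+m_2$. For $z=(\pi,w)\in\mathcal E(s)$,
$$|\kappa z|^2\le c_2\,z^\top\kappa z\le c_2\varepsilon|\pi|^2+c_2^2\big(2|\pi||w|+|w|^2\big).$$
Consequently
$$|\pi|^2\le2c_1^2\big(|\kappa z|^2+c_2^2|w|^2\big)\le2c_1^2c_2\,\varepsilon|\pi|^2+4c_1^2c_2^2\big(|\pi||w|+|w|^2\big).$$
Since $\varepsilon(s)\to0$ as $s\to\tau$, we obtain $|\pi|\le c_3|w|$ on $\mathcal E(s)$, for a.e. $s$ near $\tau$.

The projection $z\mapsto w\in\mathbb R^{n+m_2}$ is thus injective on $\mathcal E(s)$, and bijective by the dimension bound. So $\mathcal E(s)$ is the graph of a matrix $\Delta(s)$ with $|\Delta(s)|\le c_3$, and (4.12) holds. This matrix is measurable in $s$, because the spectral projection onto $\mathcal E(s)$ is.

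*Step 3: continuation.* Let $\tau$ be the infimum of those $t\in[t_0,T]$ for which a bounded $\Delta$ exists on $[t,T]$. We claim that $P^\circ(\tau)\le\operatorname{diag}(cI,0)$ for some $c$. This is clear if $\tau=T$.

Otherwise, let $t\in(\tau,T)$, and apply Step 1 to the homogeneous game with $u=0$. Then $\eta=0$, so
$$P(t)[(\xi,\lambda)]\le J(t,\xi,\lambda;0)\le c\|\xi\|^2,$$
with $c$ independent of $t$. Test this with $\epsilon_t$ times a constant vector and let $t\downarrow\tau$. This proves the claim.

Step 2 now provides $\Delta$ on a neighbourhood of $\tau$ in $[t_0,T]$. Hence $\tau=t_0$, and $\Delta$ exists on all of $[t_0,T]$. Step 1 finishes the proof. ∎

The converse is a condition of Legendre type.

**Lemma 4.5.** *Let $P$ solve (4.5) with (R1) and (R2). If $J^0(t_0;\cdot)\ge0$, then (R3) holds.*

*Proof.* We work in the homogeneous game. Suppose one component of $\kappa$ has more than $n$ negative eigenvalues on a set of positive measure. On that set, it takes negative values on the subspace
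$$\{z=(\pi,\zeta,u):\ P_{21}(K\zeta+Du)+P_{22}\pi=\zeta\},$$
whose codimension is at most $n$.

Project vectors with rational coordinates orthogonally onto this subspace. By countability, we obtain $\varepsilon>0$, a set $\mathsf S$ of positive measure, and a bounded measurable $z(s)$ in the subspace with $z^\top\kappa z\le-\varepsilon$ on $\mathsf S$.

Let $t\in(t_0,T)$ be a density point of $\mathsf S$. Take $\vartheta=\epsilon_t$ if the component is $\tilde\kappa$, and $\vartheta=1$ if it is $\check\kappa$. For small $h>0$, put
$$z_h=(\pi_h,\zeta_h,u_h)=\vartheta\,z\,\mathbf 1_{\mathsf S\cap[t,t+h]} .$$
With $(\bar\Lambda,\bar Z,\bar u)=\Xi X$, solve
$$dX=H_Y(X,PX,\bar Z,\bar u)ds+\big(\bar\Lambda+(K\zeta_h+Du_h,\pi_h)\big)dW,\qquad X(t_0)=0 .$$
Define
$$(q,\eta)=PX,\qquad\zeta=\bar\zeta+\zeta_h,\qquad u=\bar u+u_h .$$
As in Lemma 4.2, the drift of $PX$ is $-H_X(X,PX,\bar Z,\bar u)$. By the choice of the subspace, the diffusion coefficient of $\eta$ is $\zeta$. Thus $y=(x,\eta,\zeta,u)$ solves the homogeneous system (3.3) with two extra terms,
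$$b_h=-F\zeta_h-Bu_h\ \text{ added to }\mathfrak b,\qquad f_h=-C_1^\top\zeta_h-Nu_h\ \text{ added to }\mathfrak f .$$

Since $F,B,C_1,N\in L^2$, the $\mathbb L^1$ norms of $b_h$ and $f_h$ are $o(\sqrt h)$. The $\mathbb S^2$ norm of $X$ is $O(\sqrt h)$. So is the norm of $y$ in $\mathbb S^2\times\mathbb S^2\times\mathbb L^2\times\mathbb L^2$.

The true state for the control $u$ differs from $y$ by $o(\sqrt h)$ in this norm. The cost is a bounded quadratic form, so $J^0(t_0;u)$ differs from the cost evaluated at $y$ by $o(h)$.

The computation in Lemma 4.3 applies to $y$, with $\eta=\hat\eta$. The only change is the term $2\int(\langle q,b_h\rangle+\langle p,f_h\rangle)ds$, which is $o(h)$. Therefore
$$J^0(t_0;u)=\int_t^{t+h}\kappa[z_h]\,ds+o(h)\le-\varepsilon h+o(h).$$
This is negative for small $h$, a contradiction. ∎

We next extract a Riccati solution from a strategy. Fix an optimal strategy (4.3), and consider its homogeneous part
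$$d\chi=\mathbb A\chi\,ds+\mathbb C\chi\,dW,\qquad u=\Theta\chi .$$
Let $x$ be the first $n$ components of $\chi$, and write $\iota\chi=(x,0)\in\mathbb R^{2n}$. Let $\Gamma$ solve the linear equation
$$\dot\Gamma+\Gamma\mathbb A+\mathcal A^\top\Gamma+\mathcal C^\top\Gamma^\circ\mathbb C+\mathcal H\iota+\mathcal N\Theta=0,\qquad\Gamma(T)=\mathcal G\iota.\tag{4.13}$$
By (2.1), $(Y,Z)=(\Gamma\chi,\Gamma^\circ\mathbb C\chi)$ is the solution of the homogeneous backward equation in (4.2).

Adjoin the homogeneous equation $dp=H_\eta ds+H_\zeta dW$. Then $\mathbf z=(\chi,p)$ solves an equation of the form (2.4), and $X=(x,p)=\varpi\mathbf z$ for a constant matrix $\varpi$. We let $\Gamma$ and $\Theta$ act on $\mathbf z$ through $\chi$.

Call $\mathbf z$ *stationary* if $(X,Y,Z,u)$ solves the homogeneous optimality system. This requirement has the form $U\mathbf z=0$ a.e., where $U$ is a measurable pair. We may divide $U$ by $1+|U|$ to make it bounded. Lemma 2.1(i) then gives a continuous pair $\Psi\ge0$ with
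$$\mathbf z\text{ is stationary on }[t,T]\iff\Psi(t)\mathbf z(t)=0 .$$
By Lemma 4.1, the difference of two optimal outcomes started at the same time is stationary.

**Lemma 4.6.** *Let $E$ be an AC pair on a nondegenerate compact interval $\mathcal I$, with $\Psi E=0$ and $\varpi E=I$. Then $P=\Gamma E$ is symmetric and does not depend on the choice of $E$. On $\mathcal I$ it satisfies the differential equation (4.5), (R1) and (R2). If $T\in\mathcal I$, then $P(T)=\mathcal G$.*

*Proof.* Take two stationary solutions. By Itô's formula and the symmetry of (4.1), $\langle Y,X'\rangle-\langle Y',X\rangle$ is constant in time. It vanishes at $T$. So for $s>0$ in $\mathcal I$,
$$\langle\Gamma\mathbf z,\varpi\mathbf z'\rangle=\langle\varpi\mathbf z,\Gamma\mathbf z'\rangle\quad\text{whenever }\mathbf z,\mathbf z'\in L^2_{\mathcal F_s}\text{ and }\Psi(s)\mathbf z=\Psi(s)\mathbf z'=0 .$$
Taking $\mathbf z'=E(s)\theta$ gives $\Gamma\mathbf z=P^\top\varpi\mathbf z$. Taking also $\mathbf z$ of this form gives $P=P^\top$. Hence $Y=PX$ on $\mathcal I$ along every stationary solution, and $P$ is independent of $E$. Also $P(T)=\mathcal G\varpi E(T)=\mathcal G$.

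Along a stationary solution, $v=(H_Z,Z,u)=\Xi_0\mathbf z$, where $\Xi_0\in L^2$ stacks $\varpi\mathbf C$, $\Gamma^\circ\mathbf C$ and $\Theta$. Compare drifts and diffusions in $Y=PX$, and use $H_u=0$. This gives
$$\mathscr Rv+\mathscr SX=0,\qquad(\dot P+\mathscr Q)X+\mathscr S^\top v=0 .$$
By Lemma 2.1(ii),
$$\mathscr R\,\Xi_0E+\mathscr S=0,\qquad\dot P+\mathscr Q+\mathscr S^\top\Xi_0E=0\quad\text{a.e.}$$
The first identity yields (R1), and $\Xi=\mathscr R^\dagger\mathscr R\,\Xi_0E\in L^2$. It also yields $\mathscr S^\top\Xi_0E=-\mathscr S^\top\mathscr R^\dagger\mathscr S$. The second identity is therefore (4.5). ∎

We can now state the main result.

**Theorem 4.1.** *Let (H1)–(H3) hold. On $[t_0,T]$ the following are equivalent:*

*(a) There is a strongly optimal strategy of some order.*

*(b) There is a strongly optimal strategy of order $2n$.*

*(c) Equation (4.5) has a regular solution, and (R4) holds.*

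*In this case the regular solution is unique, and $\min_uJ(t,\xi,\lambda;u)=V(t,\xi,\lambda)$. In particular, the leader's value is $V(t,\xi,0)$. The minimizers are exactly the controls generated by*
$$\begin{gathered}dX=H_Y(X,PX+\phi,Z,u)ds+\Lambda\,dW,\qquad X(t)=(\xi,\lambda),\\(\Lambda,Z,u)=\Xi X-\mathscr R^\dagger r+(I-\mathscr R^\dagger\mathscr R)v_0,\end{gathered}\tag{4.14}$$
*with $v_0\in\mathbb L^2$. For each fixed $v_0$, (4.14) is a strongly optimal strategy.*

*Proof.* Assume (c). Then (4.14) is a strategy of order $2n$, and (4.7) is equivalent to (4.14) for some $v_0\in\mathbb L^2$. By Lemma 4.2, the outcomes of (4.14) are exactly the solutions of the optimality system. By Lemma 4.4, $J^0(t;\cdot)\ge0$. Lemma 4.1 shows that these outcomes are exactly the minimizers. This proves (b).

For $v_0=0$, apply (4.11) with the process $p$ from (4.14). The remainder vanishes, so the minimum is $V$. In the homogeneous game the minimum is $P(t)[(\xi,\lambda)]$. This determines $P(t)$ for $t>0$, and hence everywhere by continuity.

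Clearly (b) implies (a).

Assume (a), and define a constant matrix $E$ by $E(\xi,\lambda)=((\xi,\lambda,0),\lambda)$. Then $\varpi E=I$. Subtracting the outcomes for $(t,\xi,\lambda)$ and $(t,0,0)$ gives $\Psi(t)E=0$ for $t\in(t_0,T)$. By continuity this holds on $[t_0,T]$.

Lemma 4.6 gives a solution of (4.5) with (R1) and (R2). A minimizer exists at time $t_0$. By Lemma 4.1, the optimality system is solvable and $J^0(t_0;\cdot)\ge0$. Lemma 4.2 gives (R4), and Lemma 4.5 gives (R3). ∎

**Remark 4.1.** Along (4.14), $\eta$ is the second block of $PX+\phi$, and $\zeta$ is the second block of $Z$. So the response (3.2) is also an affine feedback of $X$, and the two laws form a non-anticipating closed-loop Stackelberg equilibrium.

We turn to necessity when the multiplier starts at zero. For an optimal strategy on $[0,T]$, a *variation* is the difference of the processes $X=(x,p)$ in (4.2) for the outcomes from $(t,\xi)$ and $(t,0)$, with $\lambda=0$. The strategy is *exciting at $s$* if the only pair $U$ with $UX(s)=0$ for all variations started before $s$ is zero.

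Let $\Upsilon\ge0$ be the solution of
$$\dot\Upsilon+\Upsilon A_1+A_1^\top\Upsilon+C_1^\top\Upsilon^\circ C_1+NN^\top=0,\qquad\Upsilon(T)=0 .$$
It depends only on the follower's problem. If $NN^\top>0$ a.e., then $\Upsilon(s)>0$ for $s<T$.

**Theorem 4.2.** *Let (H1)–(H3) hold. Suppose an optimal strategy of order $d$ on $[0,T]$ is exciting at every $s\in[t_0,T]$, where $t_0>0$. Then condition (c) of Theorem 4.1 holds on $[t_0,T]$. If also $\Upsilon(s)>0$ for some $s\in[t_0,T)$, then $d\ge2n$.*

*Proof.* Fix $s_0\in[t_0,T]$. By excitation, finitely many variations started before $s_0$, with extended states $\mathbf z_j$, give a pair
$$\mathsf M=\sum_j\big(\operatorname{Cov}\mathbf z_j,\ \mathbb E\mathbf z_j\,\mathbb E\mathbf z_j^\top\big)$$
such that $\varpi\mathsf M\varpi^\top>0$ at $s_0$. Near $s_0$, this pair is AC and satisfies $\Psi\mathsf M=0$. So Lemma 4.6 applies near $s_0$ with
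$$E=\mathsf M\varpi^\top(\varpi\mathsf M\varpi^\top)^{-1}.$$
The local solutions agree on overlaps. By compactness they form a solution of (4.5) on $[t_0,T]$ with (R1) and (R2). Lemmas 4.1, 4.2 and 4.5 give (R3) and (R4), as before.

For the last claim, let $(0,p_0)\in\ker\check\Psi(s)$. The stationary solution starting there has $\chi=0$. Hence $dp=A_1p\,ds+C_1p\,dW$ and $N^\top p=H_u=0$. Lemma 2.1(i) gives $\Upsilon(s)p_0=0$, so $p_0=0$. Thus $\ker\check\Psi(s)$ projects injectively into $\mathbb R^d$. It contains the range of $\check E(s)$, which has dimension $2n$. ∎

To compare with [8], put $\mathsf P=(I-P^\circ\mathcal K)^{-1}P^\circ$ and $\Sigma_2=R+\mathcal D^\top\mathsf P\mathcal D$. The leader's Riccati equations in [8] are $P(T)=\mathcal G$ and
$$\begin{aligned}0={}&\dot P+\mathscr Q+(\mathcal C^\top+P\mathcal F)\mathsf P(\mathcal C+\mathcal F^\top P)\\&-\big[\mathcal N+P\mathcal B+(\mathcal C^\top+P\mathcal F)\mathsf P\mathcal D\big]\Sigma_2^{-1}\big[\mathcal N^\top+\mathcal B^\top P+\mathcal D^\top\mathsf P(\mathcal C+\mathcal F^\top P)\big],\end{aligned}\tag{4.15}$$
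with side conditions $I-P^\circ\mathcal K>0$ and $\Sigma_2>0$. The first of these matrices need not be symmetric. We use only that it has no eigenvalue in $(-\infty,0]$.

**Corollary 4.1.** *Let (H1)–(H3) hold. Suppose (4.15) has a solution satisfying these side conditions, with $(I-P^\circ\mathcal K)^{-1}$ and $\Sigma_2^{-1}$ bounded. Then (4.14) is a strongly optimal strategy. Its outcome is the leader's unique optimal control, and its gain is*
$$\Theta=-\Sigma_2^{-1}\big[\mathcal N^\top+\mathcal B^\top P+\mathcal D^\top\mathsf P(\mathcal C+\mathcal F^\top P)\big].$$

*Proof.* The transpose $P^\top$ also solves (4.15), again with bounded inverses. Gronwall's inequality gives $P=P^\top$.

For $\theta\in[0,1]$ the matrix $I-\theta P^\circ\mathcal K$ is invertible, and hence so is
$$\begin{pmatrix}\theta P^\circ&-I\\-I&\mathcal K\end{pmatrix}.$$
Its inertia is therefore independent of $\theta$, and at $\theta=0$ it has $2n$ negative eigenvalues. For $\theta=1$, its Schur complement in $\mathscr R$ is $\Sigma_2>0$.

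Thus $\nu_-(\mathscr R)=2n$ and $\mathscr R^{-1}$ is bounded, so (R1)–(R4) hold. Eliminating the first two block rows of $\mathscr R\Xi+\mathscr S=0$ gives the stated gain and identifies (4.5) with (4.15). Apply Theorem 4.1. ∎

Finally, we ask when no memory is needed. Now $\iota x=(x,0)$. The *reduced system* for $(x,Y,Z,u)$ is
$$\begin{gathered}dx=H_qds+H_kdW,\qquad dY=-H_Xds+Z\,dW,\qquad Y(T)=\mathcal G\iota x(T)+\mathbf g,\\H_u=0,\qquad\Upsilon H_\eta=0,\qquad\Upsilon^\circ H_\zeta=0,\end{gathered}\tag{4.16}$$
where all derivatives of $H$ are evaluated at $X=\iota x$.

**Lemma 4.7.** *Let $u$ be a control on $[t,T]$ with associated processes $(x,Y,Z)$. Then (4.16) holds if and only if, for every $t'\in[t,T)$, the restriction of $u$ satisfies the optimality system for the data $(t',x(t'),0)$.*

*Proof.* Restriction does not change $(x,Y,Z)$. Let $\alpha,\pi,\upsilon$ be the values of $H_\eta,H_\zeta,H_u$ at $p=0$. The adjoint process $p^{t'}$ started from zero at $t'$ solves
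$$dp=(A_1p+\alpha)ds+(C_1p+\pi)dW,$$
and stationarity reads $N^\top p^{t'}+\upsilon=0$.

Suppose this holds for all $t'$, and put $p=p^t$. Lemma 2.1(i), applied to $p-p^{t'}$, gives $\Upsilon(t')p(t')=0$. Differentiating $\Upsilon p=0$ yields
$$\Upsilon^\circ(C_1p+\pi)=0,\qquad\Upsilon\alpha=(C_1^\top\Upsilon^\circ C_1+NN^\top)p .$$
Pairing the second identity with $p$ gives $\Upsilon^\circ[C_1p]+\|N^\top p\|^2=0$. Hence $\Upsilon^\circ C_1p=0$ and $N^\top p=0$. It follows that $\Upsilon\alpha=0$, $\Upsilon^\circ\pi=0$ and $\upsilon=0$, which is (4.16).

Conversely, under (4.16) we have $\frac d{ds}\Upsilon[p^{t'}]=-\|N^\top p^{t'}\|^2$. Since $\Upsilon[p^{t'}]$ vanishes at $t'$ and at $T$, we get $N^\top p^{t'}=0=\upsilon$. ∎

**Theorem 4.3.** *Let (H1)–(H3) hold, and put $\mathcal Y=\operatorname{diag}(I_n,\Upsilon)$. An optimal strategy of order $n$ on $[t_0,T]$ exists if and only if the following three conditions hold.*

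*(i) $J^0(t;\cdot)\ge0$ for all $t\in[t_0,T)$.*

*(ii) There are pairs $\mathbb A\in L^1$ and $\mathbb C,\Theta\in L^2$ such that the solution $\Gamma$ of (4.13), with $d=n$, satisfies a.e.*
$$\begin{aligned}\mathcal Y\big(\mathcal A\iota+\mathcal M\Gamma+\mathcal F\Gamma^\circ\mathbb C+\mathcal B\Theta-\iota\mathbb A\big)&=0,\\\mathcal Y^\circ\big(\mathcal C\iota+\mathcal F^\top\Gamma+\mathcal K\Gamma^\circ\mathbb C+\mathcal D\Theta-\iota\mathbb C\big)&=0,\\\mathcal N^\top\iota+\mathcal B^\top\Gamma+\mathcal D^\top\Gamma^\circ\mathbb C+R\Theta&=0 .\end{aligned}$$

*(iii) System (4.16) has a solution on $[t_0,T]$ for some initial state. This is automatic in the homogeneous game.*

*Proof.* Suppose such a strategy exists. Lemma 4.1 gives (i). The restriction of an outcome to $[t',T]$ is the outcome from $(t',x(t'))$. So every outcome solves (4.16), by Lemma 4.7. This gives (iii).

Differences of outcomes solve the homogeneous version of (4.16), with $Y=\Gamma x$ and $Z=\Gamma^\circ\mathbb Cx$. Lemma 2.1(ii) with $E=I$ gives (ii).

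Conversely, let $(x^*,Y^*,Z^*,u^*)$ be the solution in (iii). Define a strategy by
$$d(x-x^*)=\mathbb A(x-x^*)ds+\mathbb C(x-x^*)dW,\qquad u=u^*+\Theta(x-x^*).$$
By (ii), each of its outcomes solves (4.16), with
$$Y=Y^*+\Gamma(x-x^*),\qquad Z=Z^*+\Gamma^\circ\mathbb C(x-x^*).$$
By Lemmas 4.7 and 4.1 and condition (i), each outcome is optimal. ∎

**Corollary 4.2.** *Let (H1)–(H3) hold. Suppose that $\Upsilon(s)>0$ for $s<T$, and that both components of $\binom{B_1}{D_1}$ are injective a.e. Then every outcome $(\bar u_1,u)$ of an optimal strategy of order $n$ is a critical point of $J_2$ with respect to both controls. If $J_2$ is jointly convex, the outcome minimizes $J_2$ over all $(u_1,u_2)$.*

*Proof.* Let $(\varrho_0,\varrho_1,\varrho_2)$ be the half gradient in $(x,u_1,u_2)$ of the ordinary Hamiltonian of (2.2) and $J_2$, with adjoint variables $(q,k)$. At $p=0$, (3.2) and the chain rule give
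$$H_x=\varrho_0+\Theta_1^\top\varrho_1,\quad H_\eta=-B_1\Sigma_1^{-1}\varrho_1,\quad H_\zeta=-D_1\Sigma_1^{-1}\varrho_1,\quad H_u=\varrho_2-L^\top\Sigma_1^{-1}\varrho_1 .$$
Hence (4.16) forces $\varrho_1=0$, and then $\varrho_2=0$ and $-dq=\varrho_0ds-k\,dW$. These are the first-order conditions for $J_2$ in $(u_1,u_2)$. ∎

**Remark 4.2.** Definition 4.1 of [8] considers feedbacks of $(x,\eta)$, whose closed-loop FBSDE is taken to be uniquely solvable for every initial pair. Restrictions of outcomes are then again outcomes. So (4.16) and Corollary 4.2 also apply to optimal strategies of that kind. The link between time consistency and a vanishing multiplier is known in particular models; see Xie [18] and [11, Example 1.1].

**Example 4.1.** Let $n=m_2=1$ and $u_1=(a,c)$, and let $\mu=(\tilde\mu,\check\mu)$ be a bounded measurable pair. Consider $dx=a\,ds+c\,dW$, with
$$J_1=\mathbb E\int_t^T(a^2+c^2+2xu)\,ds,\qquad J_2=\mathbb Ex(T)^2+\int_t^T\big(\mathbb Eu^2+\mu[c]\big)ds .$$
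Then $P_1=0$, $a=-\eta$, $c=-\zeta$, $N=R=1$, and
$$\mathcal M=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad\mathcal K=\begin{pmatrix}0&-1\\-1&\mu\end{pmatrix},\qquad\mathcal N=\begin{pmatrix}0\\1\end{pmatrix}.$$
The other coefficients in (4.1) vanish. Equation (4.5) becomes $\dot P+P\mathcal MP-\mathcal N\mathcal N^\top=0$. With $\tau=T-s$, both components of its solution equal
$$P=\frac1{1+\tau^3/3}\begin{pmatrix}1&\tau^2/2\\\tau^2/2&-\tau-\tau^4/12\end{pmatrix}.$$
Conditions (R1), (R2) and (R4) hold, and
$$\kappa[\pi,\zeta,u]=P_{22}\pi^2-2(1+P_{12})\pi\zeta+(P_{11}+\mu)\zeta^2+u^2 .$$
By Theorem 4.1 and Lemmas 4.1 and 4.5, an optimal strategy on $[0,T]$ exists if and only if
$$\tilde\mu,\ \check\mu\ \ge\ \mu_*:=\frac{(1+P_{12})^2}{P_{22}}-P_{11}\quad\text{a.e.}$$
Note that $\det(I-P\mathcal K)=-P_{22}(\mu-\mu_*)$. We draw four conclusions.

* *A degenerate solvable case.* Take $\mu=\mu_*$ on $[0,T/2]$ and $\mu=0$ afterwards. Then $I-P\mathcal K$ is singular on $[0,T/2]$, so (4.15) is undefined there, but a strongly optimal strategy exists. The kernel of $\mathscr R$ contains vectors with $\pi\ne0$, and $u=-p$. So (4.14) produces distinct minimizers, and the leader's cost at $t=0$ is not strictly convex.

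* *Invertibility is not enough.* Take instead $\mu=\mu_*-1$ on $[0,T/2]$. Then $I-P\mathcal K$ is invertible, $\Sigma_2=1$, and $P$ solves the differential equation (4.15). Yet (R3) fails, and the leader's infimum at $t=0$ is $-\infty$ by Lemma 4.5.

* *Memory is needed.* Here $\Upsilon(s)=T-s$, so Corollary 4.2 applies. A critical point of $J_2$ has $u=0$ and $x(T)=0$. But the response to $u=0$ leaves $x\equiv\xi$. Hence no optimal strategy of order $1$ exists.

* *Excitation cannot be dropped.* In the solvable case with $v_0=0$, variations satisfy $p(s)=-(s-t)P_{11}(t)\xi$, and $x(s)/\xi\to1$ as $t\uparrow s$. The strategy is thus exciting at every $s>0$. Now replace $J_2$ by zero. The strategy $u=0$ is optimal, with $p\equiv0$. However, $J(t,\xi,\lambda;u)=2\int_t^T\langle\lambda,u\rangle ds$ is unbounded below for $\lambda\neq0$. So (4.5) has no regular solution on any terminal interval.

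## 5 Concluding Remarks

Under (H1)–(H3), strong closed-loop solvability of the leader's problem is equivalent to regular solvability of (4.5) together with (R4) (Theorem 4.1). This supplies sufficient conditions of the kind sought in [8], and it covers leaders whose cost is not strictly convex. For optimality in the usual sense, the same conditions are necessary under excitation (Theorem 4.2). The case without memory is characterized in Theorem 4.3.

We have not characterized optimal strategies that have memory but are neither strongly optimal nor exciting. Example 4.1 shows that (4.5) cannot do so. Followers with singular $\Sigma_1$ and random coefficient matrices are also outside the scope of this paper.
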